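# A limit to simple models of low variability in renewal spike trains

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-Poisson spike counts are often modelled by multiplying the Poisson distribution by a weight that does not depend on the firing rate. Here we determine how accurate such a model can be. We consider stationary renewal neurons whose interval distribution has an exponential moment and varies smoothly over a fixed range of rates, and we let the bin size $T$ grow. If the smallest long-bin Fano factor in the range is $F_0<1$, every choice of weight leaves a total variation error of order at least $T^{-\beta}$, where $\beta=\max\{2,\lceil 2F_0/(1-F_0)\rceil\}$. For every $F_0$ we construct a neuron that attains this order. For non-Poisson neurons with a nondecreasing hazard, the limit is $T^{-2}$ whatever the Fano factor. An absolute refractory period gives only $T^{-3/2}$. The limit is reached by a new refractory neuron whose Fano factor is given by the Gaussian Mills ratio. Finally, for a fixed bin and a short absolute refractory period, no rate-independent weight extends the known second-order model to third order.

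## I. Introduction

Refractoriness makes spike trains more regular than a Poisson process. The resulting count distribution is known exactly for a few renewal models [1,2], but it is inconvenient for fitting encoding models. A practical alternative is a weighted Poisson distribution [3], in which the stimulus sets one natural parameter and the weight stays fixed. The Conway–Maxwell–Poisson model with fixed dispersion [4] is of this type, and the Generalized Count model [5] allows an arbitrary weight.

Ferrari, Deny, Marre and Mora [6] connected the two descriptions. They expanded the counts of a neuron with absolute refractory period $\tau$ to second order in $\tau/T$ and obtained a rate-independent weight whose logarithm is cubic. For a relative refractory period, one of their coefficients depends on the rate. They treated it as a constant and obtained good fits to retinal data. Their work leaves open how much can be gained by further orders, by more parameters, or by another form of refractoriness. The closest theoretical results we know concern decoding: they ask when the count retains the Fisher information of the spike train [7,8]. In particular, Koyama [8] singles out the neurons for which the mean interval is a sufficient statistic. These are leading-order results, and they do not give the error of a count model.

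Here we find the best possible order of this error for long bins, optimizing over both the weight and the neuron. We first express the order through a saddle-point expansion of the count distribution. We then show that the edges of the bin contribute a Schwarzian derivative. Cancelling its first effect leads to a new refractory neuron. Cancelling its second effect forces the intervals to share their first moments with a measure that has negative mass at zero. A true distribution can match only finitely many of these moments, and the Fano factor determines how many.

## II. Rate-independent corrections to Poisson statistics

Let $I\subset(0,\infty)$ be a compact interval of firing rates, of positive length. A *neuron* is a family of inter-spike interval (ISI) densities $\rho_\lambda$ with mean $1/\lambda$, defined for $\lambda$ in a neighbourhood of $I$. We assume throughout that, for some $\eta>0$:

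- the map $\lambda\mapsto\rho_\lambda$ is continuous in $L^1(e^{\eta u}du)$;
- the transform $\phi_\lambda(p)=\int_0^\infty e^{-pu}\rho_\lambda(u)\,du$ is jointly $C^\infty$ in $\lambda$ and in complex $p$ with $|p|<\eta$.

Let $P_\lambda(n)$ be the distribution of the number of spikes of the stationary renewal process in a bin of length $T$. Its mean is $\lambda T$. As $T\to\infty$, its Fano factor tends to

$$F(\lambda)=\lambda^2\,\mathrm{Var}(\rho_\lambda).$$

A Generalized Count model is a family

$$Q_{G,\theta}(n)\propto \exp\{\theta n+G(n)-\log n!\},\qquad G:\mathbb N\to[-\infty,\infty).$$

The Second-Order and Effective models of [6] have $G(n)=-\gamma n^2-\delta n^3$. The error of the best model is

$$\mathcal E(T)=\inf_G\ \sup_{\lambda\in I}\ \inf_\theta\ d_{\rm TV}(P_\lambda,Q_{G,\theta}).$$

The weight may have any number of parameters, and may depend on the neuron and on $T$. By Pinsker's inequality, a lower bound on $\mathcal E$ also gives a worst-case loss of at least $2\mathcal E^2$ in expected log-likelihood per bin.

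All bounds on $\mathcal E(T)$ below hold for large $T$, with positive constants that depend on the neuron and on $I$. We write $\asymp$ for matching upper and lower bounds.

## III. Accuracy for absolute and relative refractory periods

We start with neurons whose hazard at time $u$ after a spike is $r\alpha(u)$. The drive $r$ sets the rate. The recovery function $\alpha$ is fixed, nonnegative, nondecreasing, and equal to one for $u\ge\tau$, where $\tau>0$. The refractory period is *absolute* if $\alpha=0$ on $[0,\tau)$. It is *relative* if $0<\alpha<1$ on some interval.

**Proposition 1.**

(a) *For a relative refractory period, $\mathcal E(T)\asymp T^{-1/2}$.*

(b) *For an absolute refractory period, $\mathcal E(T)\asymp T^{-3/2}$.*

(c) *For an absolute refractory period, fix $T$ and two distinct positive drives, and let $f=\tau/T\to0$. Every Generalized Count model misses one of the two count distributions by at least $cf^3$ in total variation, with $c>0$ independent of the model.*

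Part (c) concerns the regime of [6]. It shows that their expansion stops at the last order that a rate-independent weight can reproduce.

## IV. The best neuron with monotone recovery

Proposition 1 might suggest that an absolute refractory period is the most favourable case. This is false once the shape of the recovery may depend on the drive, as in the general formulation of [6]. We say that a neuron has *monotone recovery* if every $\rho_\lambda$ has a nondecreasing hazard, that is, a log-concave survival function. Define

$$U(x)=\int_0^\infty t\,e^{-xt-t^2/2}\,dt=1-xR(x),\qquad R(x)=e^{x^2/2}\int_x^\infty e^{-t^2/2}\,dt .$$

Here $R$ is the Mills ratio, and $U$ decreases from one to zero on $[0,\infty)$.

**Theorem 2.**

(a) *If a neuron has monotone recovery and is not Poisson at some rate in $I$, then $\mathcal E(T)\ge cT^{-2}$.*

(b) *For every $\tau>0$ there is a neuron with monotone recovery, defined for all $\lambda>0$, such that $\mathcal E(T)\asymp T^{-2}$ on every $I$. Its Fano factor is*

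$$F(\lambda)=\sqrt{1-\tau\lambda\,R(\tau\lambda)}. \tag{1}$$

(c) *Suppose that a neuron is defined for all $\lambda>0$, has $F\le1$ and $F\not\equiv1$, and satisfies $\mathcal E(T)=o(T^{-3/2})$ on every $I$. Then (1) holds for some $\tau>0$.*

We call the neuron in (b) the *Mills neuron*. Its ISI density is proportional to $w(u)e^{-ru}$, where $w$ is a fixed log-concave distribution function. Its Fano factor is close to one at low rates and decays as $1/(\tau\lambda)$ at high rates.

## V. A trade-off between regularity and accuracy

Without monotone recovery the order $T^{-2}$ can be beaten, but only if the neuron is not too regular.

**Theorem 3.** *For $0<F_0<1$, let*

$$\beta(F_0)=\max\left\{2,\ \left\lceil\frac{2F_0}{1-F_0}\right\rceil\right\}.$$

(a) *Every neuron with $\min_I F=F_0$ has $\mathcal E(T)\ge cT^{-\beta(F_0)}$.*

(b) *For every $I$ and $F_0$, some neuron with $\min_I F=F_0$ has $\mathcal E(T)\asymp T^{-\beta(F_0)}$.*

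The optimal exponent is therefore a staircase:

| Smallest Fano factor | $(0,\frac12]$ | $(\frac12,\frac35]$ | $(\frac35,\frac23]$ | $(\frac23,\frac57]$ | $\cdots$ |
|---|---|---|---|---|---|
| Best order of the error | $T^{-2}$ | $T^{-3}$ | $T^{-4}$ | $T^{-5}$ | $\cdots$ |

## Discussion

No sub-Poisson neuron in our class is described to all orders by a rate-independent weight. Adding parameters to the weight does not remove the limit, because the lower bounds hold for arbitrary $G$.

The obstruction is specific to low variability. The measure (9) below has a negative atom at zero when $F<1$. When $F>1$ the atom is positive, and the measure describes geometric bursts of simultaneous spikes. Their Pólya–Aeppli counts form an exact exponential family. A sub-Poisson neuron can only imitate this structure through finitely many moments.

Our results are asymptotic and assume renewal firing under a constant drive. They do not conflict with the good fits in [6], where a bin contains only a few spikes. Spike trains with correlated intervals are not covered.

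## Methods

**The order of the error.** Write $x=n/T$, $d=x-\lambda$, $\psi_\lambda=\log\phi_\lambda$, and

$$A_\lambda(p)=\frac{(1-\phi_\lambda(p))^2}{p^2\phi_\lambda(p)}=\left(\frac{2\sinh(\psi_\lambda(p)/2)}{p}\right)^2 .$$

For small $d$, let $p=p_\lambda(x)$ solve $-\psi_\lambda'(p)=1/x$, and set $F_\lambda(x)=x^2\psi_\lambda''(p)$. This is the Fano factor obtained by exponentially tilting $\rho_\lambda$ to rate $x$. Thus $F_\lambda(\lambda)=F(\lambda)$, and differentiation gives

$$\partial_x p=\frac1{F_\lambda(x)},\qquad \partial_x\big[\psi_\lambda(p)\big]=-\frac1{xF_\lambda(x)}. \tag{2}$$

**Lemma 4.** *For every $J\ge0$, uniformly for $\lambda$ near $I$ and small $|d|$,*

$$\log P_\lambda(n)=-\tfrac12\log(2\pi T)+\sum_{j=-1}^{J}T^{-j}a_j(\lambda,x)+O(T^{-J-1}),$$

*where*

$$a_{-1}=p+x\psi_\lambda(p),\qquad a_0=\log\lambda+\log A_\lambda(p)-\tfrac12\log\frac{F_\lambda(x)}x .$$

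*For $j\ge1$, $a_j$ is a universal polynomial in $1/x$, $1/\psi_\lambda''$, $\psi_\lambda^{(i)}$ with $3\le i\le 2j+2$, and $A_\lambda^{(i)}/A_\lambda$ with $i\le2j$, all evaluated at $p_\lambda(x)$.*

In a Generalized Count model, a change of rate adds an affine function of $n$ to the log-probability. We therefore define the *defects*

$$D_j=\partial_\lambda\partial_x^2a_j .$$

For a smooth function of $(\lambda,x)$, the notation $O(d^m)$ will mean that all derivatives of order less than $m$ vanish at $(\lambda,\lambda)$ for every $\lambda\in I$. It imposes no condition if $m\le0$. Since $I$ is an interval, it is enough to check the derivatives in $x$.

Let $k\in\{1,2,\dots,\infty\}$ be the largest value such that

$$D_j=O(d^{\,k-2j-3})\quad\text{for all } j\ge-1 .$$

**Lemma 5.** *If $k<\infty$, then $\mathcal E(T)\asymp T^{-k/2}$.*

Both lemmas are proved in Appendix A.

**The first two defects.** By (2), $\partial_x^2a_{-1}=-1/(xF_\lambda(x))$. Since $F_x(x)=F(x)$, the condition $D_{-1}=O(d^{m-1})$ is equivalent to

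$$F_\lambda(x)=F(x)+O(d^m). \tag{$C_m$}$$

In particular, $k\ge m$ implies $(C_m)$. If the densities $\rho_\lambda$ are exponential tilts of one another, then $F_\lambda=F$ and $(C_m)$ holds for all $m$.

To compute $D_0$, set

$$W=F^2,\qquad \ell=\frac{W'}{W},\qquad \chi(x)=\frac{xW'+1-W}{x^2W}. \tag{3}$$

**Lemma 6.** *Under $(C_4)$,*

$$D_0=-\chi'(\lambda)/12+O(d). \tag{4}$$

*Under $(C_5)$, if $\chi$ is constant on $I$, then*

$$D_0=\frac{d}{120}\,\chi\,(4\ell'+\ell^2+2\chi)+O(d^2). \tag{5}$$

*Proof.* Choose functions $v$ and $z>0$ with $v'=1/F$ and $z'/z=1/(xF)$. Under $(C_m)$, integrating (2) gives

$$p=[v(x)-v(\lambda)]\,(1+O(d^m)),\qquad -\psi_\lambda(p)=\log\frac{z(x)}{z(\lambda)}\;(1+O(d^m)).$$

Up to terms that depend only on $x$ or only on $\lambda$, it follows that

$$a_0=2\log\frac{z(x)-z(\lambda)}{v(x)-v(\lambda)}+O(d^m).$$

Hence

$$D_0=2\,\partial_x(K_z-K_v)+O(d^{m-3}),\qquad K_z=\frac{z'(x)z'(\lambda)}{(z(x)-z(\lambda))^2}-\frac1{d^2}. \tag{6}$$

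Let $\mathcal Sz=(z''/z')'-\frac12(z''/z')^2$ be the Schwarzian derivative. The kernel has the classical expansion (cf. [9])

$$K_z=\frac{\mathcal Sz}{6}+d^2\left(\frac{(\mathcal Sz)''}{240}+\frac{(\mathcal Sz)^2}{60}\right)+O(d^4), \tag{7}$$

with coefficients evaluated at $(x+\lambda)/2$.

To check (7), note that both sides are invariant under Möbius maps of $z$. We may thus assume $z=t+z_3t^3+z_4t^4+z_5t^5+\cdots$, where $t$ is measured from the midpoint. Then $K_z=z_3+z_5d^2/2+O(d^4)$, while $\mathcal Sz=6z_3$ and $(\mathcal Sz)''=120z_5-144z_3^2$.

From the definitions of $v$ and $z$,

$$\mathcal Sv=-\frac{\ell'}2-\frac{\ell^2}8,\qquad \mathcal Sz-\mathcal Sv=\frac1{2x^2}-\frac{\ell}{2x}-\frac1{2x^2W}=-\frac\chi2 .$$

Substituting these in (6) and (7) gives (4) and (5). ∎

**Rigidity beyond order $T^{-2}$.** The two conditions of Lemma 6 together leave a single family of Fano curves.

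**Lemma 7.** *If $k\ge4$, then $\chi$ is constant on $I$. If $k\ge5$, then $\chi=0$, and $F(\lambda)^2=1-4q\lambda$ on $I$ for some constant $q$.*

*Proof.* The first claim follows from (4). With $\chi$ constant, (3) reads

$$xW'=(1+\chi x^2)W-1. \tag{8}$$

Differentiating gives $W''=2\chi W+\chi xW'$, that is, $\ell'=2\chi+\chi x\ell-\ell^2$.

Suppose that $k\ge5$ and $\chi\ne0$. Then (5) also gives $\ell'=-\chi/2-\ell^2/4$. Comparing the two expressions,

$$\chi x\ell=\tfrac34\ell^2-\tfrac52\chi .$$

Differentiate this identity, multiply by $\ell$, and substitute for $\chi x\ell$ and $\ell'$. The result is

$$\left(\tfrac34\ell^2+\tfrac52\chi\right)\left(\tfrac14\ell^2+\tfrac12\chi\right)+\chi\ell^2=0 .$$

This quartic has finitely many roots, so the continuous function $\ell$ is constant. The preceding identity then makes $\chi x\ell$ constant in $x$. This forces $\ell=0$ and then $\chi=0$, a contradiction.

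For $\chi=0$, the solutions of (8) are $W=1-4qx$. ∎

Suppose now that $F^2=1-4q\lambda$ on $I$. Define the signed measure

$$\tilde\rho_\lambda(du)=\frac{\zeta e^{-\zeta u}\,du-\epsilon\,\delta_0(du)}{1-\epsilon},\qquad \epsilon=\frac{1-F(\lambda)}2,\qquad \zeta=\frac{\lambda}{1-\epsilon}. \tag{9}$$

It has mass one, mean $1/\lambda$ and variance $F(\lambda)/\lambda^2$. We mark with a tilde the quantities computed from it by the formulas above.

**Lemma 8.** *All the defects $\tilde D_j$ vanish identically. Moreover, $(C_m)$ holds if and only if $\rho_\lambda$ and $\tilde\rho_\lambda$ have the same moments up to order $m+1$ for all $\lambda\in I$.*

*Proof.* Put $\sigma=\zeta+p$ and $B(\sigma)=1/\sigma-q$. Since $q\zeta=\epsilon$,

$$\tilde\phi_\lambda(p)=\frac{B(\sigma)}{B(\zeta)},\qquad \tilde A_\lambda(p)=\frac{B(\zeta)}{(1-\epsilon)^2}\,\frac1{\sigma^2B(\sigma)} .$$

The saddle-point equation is $x=\sigma(1-q\sigma)$, so $\sigma$ depends only on $x$. By (2), $\tilde F_\lambda(x)=1-2q\sigma=\sqrt{1-4qx}$, which gives $\tilde D_{-1}=0$. The coefficient $\tilde a_0$ is a function of $\lambda$ plus a function of $x$. For $j\ge1$, $\tilde a_j$ depends only on $x$. This proves the first claim.

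By (2), $(C_m)$ is equivalent to $p_\lambda(x)=\tilde p_\lambda(x)+O(d^{m+1})$. Inverting these functions and integrating, this is equivalent to $\psi_\lambda(p)=\tilde\psi_\lambda(p)+O(p^{m+2})$. ∎

**Proof of Proposition 1.** The ISI density is $r\alpha(u)e^{-rH(u)}$, with $H(u)=\int_0^u\alpha$. Its mean $\int_0^\infty e^{-rH}$ has a negative derivative in $r$, and $H$ has slope one beyond $\tau$. The assumptions of Section II therefore hold.

(a) Let $X$ be an ISI, with mean $\mu$. Condition $(C_2)$ says that the derivative of the variance with respect to the mean is the same along the family as along exponential tilts. Up to additive constants, the two scores are $-H(X)$ and $-X$. So $(C_2)$ reads

$$\frac{\mathrm{Cov}((X-\mu)^2,H(X))}{\mathrm{Cov}(X,H(X))}=\frac{\mathrm{Cov}((X-\mu)^2,X)}{\mathrm{Var}\,X}.$$

Equivalently, $\mathbb E[H(X)Y(X)]=0$, where $Y$ is the monic quadratic orthogonal to $1$ and $X$. This polynomial has two distinct roots inside the support.

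Let $L$ be the affine function that agrees with $H$ at these roots. Since $H$ is convex, $(H-L)Y\ge0$. For a relative refractory period $H$ is not affine on the support, so $\mathbb E[HY]=\mathbb E[(H-L)Y]>0$. Thus $(C_2)$ fails and $k=1$.

(b) The densities are tilts of one another, and $F=(1-\lambda\tau)^2$. With $y=1/(1-\lambda\tau)$, (3) gives $\chi=\tau^2(3y^2+2y^3+y^4)$. Hence $\chi'>0$, and $k=3$ by (4).

(c) Take $T=1$ and $f<1/3$, and put $b_i=\int_0^f u^ie^{-ru}\,du$. Let $S$ be the ISI survival function. The formulas $P(0)=\lambda\int_1^\infty S$, $P(1)=\lambda(S*S)(1)$ and $P(2)=\lambda(S*\rho*S)(1)$ give

$$P(0)=\frac\lambda r\,e^{-r(1-f)},\qquad P(1)=\lambda e^{-r(1-2f)}(1-2f+2b_0),$$

$$P(2)=\lambda r\,e^{-r(1-3f)}\left[\tfrac12(1-3f)^2+2(1-3f)b_0+2b_1+b_0^2\right].$$

Expanding in $f$,

$$\frac{2P(0)P(2)}{P(1)^2}=(1-f)^2\left(1-\tfrac43rf^3+O(f^4)\right).$$

In a Generalized Count model this ratio does not depend on $\theta$. The three probabilities stay bounded away from zero as $f\to0$. One of them must therefore be missed by at least $cf^3$ at one of the two drives. ∎

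**Proof of Theorem 2.** (a) Suppose that $k\ge5$, and let $S_\lambda$ be the survival function. By Lemmas 7 and 8, the ISI moments of order $i=1,2,3$ equal $i!\,\zeta^{-i}/(1-\epsilon)$. Therefore

$$\int_0^\infty u^i\left(\lambda S_\lambda(u)-\zeta e^{-\zeta u}\right)du=0,\qquad i=0,1,2 .$$

Since $S_\lambda$ is log-concave, the difference in parentheses is nonnegative on an interval and nonpositive outside it. Some nonzero polynomial of degree at most two has the same sign pattern. Integrating against it shows that the difference vanishes.

The neuron is then Poisson at every rate in $I$, contrary to the assumption. So $k\le4$, and Lemma 5 applies.

(b) By rescaling time we may take $\tau=1$. Appendix B constructs a family of exponential tilts with monotone recovery and $F^2=U$.

We have $R(x)=\int_0^\infty e^{-xt-t^2/2}\,dt$, and integration by parts gives $xR+U=1$ and $xU-U'=R$. Hence

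$$xU'=(1+x^2)U-1, \tag{10}$$

so $\chi=1$. Since $D_{-1}=0$, (4) gives $k\ge4$. Since $\chi\neq0$, Lemma 7 gives $k\le4$.

(c) By Lemmas 5 and 7, (8) holds on $(0,\infty)$ with a constant $\chi$. It can be written

$$\left(x^{-1}e^{-\chi x^2/2}\,W\right)'=-x^{-2}e^{-\chi x^2/2}.$$

If $\chi<0$, then $W$ eventually becomes negative, which is impossible. If $\chi\ge0$, the homogeneous solution $xe^{\chi x^2/2}$ is unbounded, so there is at most one bounded solution. This solution is $W=1$ for $\chi=0$, and $W(x)=U(\sqrt\chi\,x)$ for $\chi>0$. ∎

**Proof of Theorem 3.** The Laguerre polynomials are orthonormal for $e^{-u}du$ and equal one at zero. By Cauchy–Schwarz, the maximum of $Y(0)^2/\int_0^\infty Y^2\zeta e^{-\zeta u}\,du$ over nonzero polynomials of degree at most $m$ is $m+1$. Thus

$$\int Y^2\,d\tilde\rho_\lambda>0\ \text{ for all nonzero $Y$ of degree}\le m\quad\Longleftrightarrow\quad (m+1)\,\epsilon<1. \tag{11}$$

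Write $\beta=\beta(F_0)$.

(a) Suppose that $k\ge2\beta+1$. Since $\beta\ge2$, Lemmas 7 and 8 apply, and $\rho_\lambda$ has the moments of $\tilde\rho_\lambda$ up to order $2\beta+2$. As $\rho_\lambda$ is a density, the left side of (11) holds with $m=\beta+1$.

At a rate where $F=F_0$, this gives $(\beta+2)(1-F_0)<2$, or $\beta<2F_0/(1-F_0)$. That contradicts the definition of $\beta$. Hence $k\le2\beta$, and Lemma 5 applies.

(b) If $F_0\le1/2$, take the Mills neuron, with $\tau$ chosen so that $F(\max I)=F_0$.

If $F_0>1/2$, set $F^2=1-4q\lambda$, with $q$ chosen so that $F(\max I)=F_0$. Now $\beta<2F_0/(1-F_0)+1$, so $(\beta+1)\epsilon<1$ on a neighbourhood of $I$. We construct densities that have the moments of $\tilde\rho_\lambda$ up to order $2\beta+1$.

A polynomial of degree at most $2\beta+1$ that is nonnegative on $[0,\infty)$ is a sum of terms $Y^2$ and $uY^2$ with $\deg Y\le\beta$ [10]. Nonzero terms of the first type have positive integral against $\tilde\rho_\lambda$ by (11). Those of the second type do too, because they vanish at zero.

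Consider the convex cone of moment vectors, of orders $0$ to $2\beta+1$, of smooth nonnegative functions with compact support in $(0,\infty)$. Its dual cone consists of the nonnegative polynomials just described. The moment vector of $\tilde\rho_\lambda$ is strictly positive on every nonzero element of the dual, so it lies in the interior of the cone.

This vector is therefore a combination, with strictly positive coefficients, of finitely many vectors of the cone that span the space. For nearby $\lambda$ the coefficients can be chosen smooth and still positive. A partition of unity in $\lambda$ now gives a neuron $\rho_\lambda$ with the required moments. In particular, it has rate $\lambda$ and Fano factor $F(\lambda)$.

For this neuron,

$$\psi_\lambda-\tilde\psi_\lambda=O(p^{2\beta+2}),\qquad A_\lambda-\tilde A_\lambda=O(p^{2\beta+1}),\qquad p_\lambda-\tilde p_\lambda=O(d^{2\beta+1}).$$

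For $j\ge0$, the coefficient $a_j$ involves at most $2j+2$ derivatives of $\psi_\lambda$ and $2j$ derivatives of $A_\lambda$. Hence $a_j-\tilde a_j=O(d^{2\beta-2j})$. Since $\tilde D_j=0$, we obtain $D_j=O(d^{2\beta-2j-3})$.

The same bound for $j=-1$ is $(C_{2\beta})$, which holds by Lemma 8. So $k\ge2\beta$, and part (a) gives $k=2\beta$. ∎

## Appendix A: Saddle-point expansion and the order of the error

**Proof of Lemma 4.** We use the saddle-point method, as in [11]. The first spike of the stationary process has density $\lambda S_\lambda$. For $n\ge1$, Laplace inversion therefore gives

$$P_\lambda(n)=\lambda\,\big(S_\lambda*\rho_\lambda^{*(n-1)}*S_\lambda\big)(T)=\frac{\lambda}{2\pi i}\int e^{sT}\left(\frac{1-\phi_\lambda(s)}s\right)^2\phi_\lambda(s)^{n-1}\,ds .$$

We integrate on the vertical line through $p=p_\lambda(x)$. The squared factor is integrable on this line, uniformly in the parameters.

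The tilted densities form a compact set in $L^1$. By the Riemann–Lebesgue lemma and compactness, for every $t_0>0$ the ratio $|\phi_\lambda(p+it)|/\phi_\lambda(p)$ is uniformly bounded away from one on $|t|\ge t_0$. This part of the line contributes an exponentially small multiple of $e^{Ta_{-1}}$.

On $|t|\le t_0$, the integrand is $A_\lambda(s)e^{T(s+x\psi_\lambda(s))}$. For small $t_0$, the real part of the exponent is at most $T(a_{-1}-ct^2)$, and $A_\lambda$ is analytic and close to $\lambda^{-2}$. Rescale $t$ by $T^{-1/2}$, expand by Taylor's formula, and integrate against the Gaussian factor. The odd powers vanish, leaving

$$P_\lambda(n)=\frac{\lambda A_\lambda(p)\,e^{Ta_{-1}}}{\sqrt{2\pi Tx\psi_\lambda''(p)}}\left(1+\sum_{j=1}^Jc_jT^{-j}+O(T^{-J-1})\right).$$

In this expansion $\psi_\lambda^{(i)}$ carries a factor $T^{1-i/2}$, and $A_\lambda^{(i)}/A_\lambda$ carries a factor $T^{-i/2}$. So $c_j$ is a polynomial in the quantities listed in the lemma. Taking logarithms completes the proof. ∎

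**Proof of Lemma 5, lower bound.** By the maximality of $k$, there are $\lambda_0\in I$ and $j$ such that $D_j$ has a nonzero derivative of order $k-2j-3\ge0$ at $(\lambda_0,\lambda_0)$. Put $\lambda=\lambda_0+hT^{-1/2}$ and $x=\lambda_0+yT^{-1/2}$.

The function $a_{-1}$ and its gradient vanish on the diagonal. For bounded $h$ and $y$, Lemma 4 therefore gives

$$\log P_\lambda(n)=-\tfrac12\log(2\pi T)+\sum_{i=0}^kT^{-i/2}\,\Pi_i(h,y)+O(T^{-(k+1)/2}).$$

Here $\Pi_i$ is the sum over $j$ of the homogeneous Taylor terms of $a_j$ of degree $i-2j$. In particular, $P_\lambda(n)\asymp T^{-1/2}$ for $|y|\le1$.

Different values of $j$ contribute different degrees to $\Pi_i$, so they cannot cancel. Hence $\partial_h\partial_y^2\Pi_i$ is zero for $i<k$ and nonzero for $i=k$. Fix $h$ such that $Y(y)=\Pi_k(h,y)-\Pi_k(0,y)$ is not affine, with its sign chosen so that $\lambda\in I$. Then

$$\log\frac{P_\lambda(n)}{P_{\lambda_0}(n)}=(\text{affine in }y)+T^{-k/2}\,Y(y)+o(T^{-k/2}). \tag{A1}$$

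Suppose that $\mathcal E(T)=o(T^{-k/2})$ along a sequence of bin sizes, and take models that achieve this accuracy. By Markov's inequality, $Q/P=1+o(T^{-k/2})$ at both rates, except on a vanishing fraction of the counts with $|y|\le1$. The log-ratio of the two model distributions is exactly affine. So, on the remaining counts, the left side of (A1) is affine up to $o(T^{-k/2})$.

Choose three points of $(-1,1)$ at which $Y$ has a nonzero second divided difference. Choose non-exceptional counts whose values of $y$ converge to these points. Taking the second divided difference of (A1) gives a contradiction.

**Proof of Lemma 5, upper bound.** Let $\Phi=\sum_{j=-1}^kT^{-j}a_j$. On a compact interval $I'$ slightly larger than $I$, choose $g$ with

$$g''(x)=\partial_x^2\Phi(\lambda,x)\big|_{\lambda=x}=-\frac T{xF(x)}+O(1).$$

Define the weight by $e^{G(n)}/n!=e^{g(n/T)}$ for $n/T\in I'$, and by zero otherwise.

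Given $\lambda\in I$, add an affine function to $g$ so that the result $g_\lambda$ has the same value and slope as $\Phi(\lambda,\cdot)$ at $x=\lambda$. Both are $O(1)$. The numbers $\omega(n)=(2\pi T)^{-1/2}e^{g_\lambda(n/T)}$, extended by zero, are proportional to some $Q_{G,\theta}$. With $y=d\sqrt T$, the bound $g''\le-cT$ gives

$$\omega(n)\le CT^{-1/2}e^{-c'y^2}. \tag{A2}$$

By construction,

$$\partial_x^2\Phi(\lambda,x)-g_\lambda''(x)=\sum_{j=-1}^k T^{-j}\int_x^\lambda D_j(\lambda',x)\,d\lambda' .$$

Integrate twice in $x$. If $2j+3\le k$, the $j$th term contributes at most $CT^{-j}|d|^{k-2j}=CT^{-k/2}|y|^{k-2j}$. Otherwise it contributes at most $CT^{-j}|d|^3\le CT^{-k/2}|y|^3$. Thus, for $|y|\le\log T$,

$$\left|\log\frac{P_\lambda(n)}{\omega(n)}\right|\le CT^{-k/2}\left(1+|y|^{k+2}\right).$$

By (A2), the sum of $|P_\lambda-\omega|$ over this range is $O(T^{-k/2})$.

Outside this range, both $\omega$ and $P_\lambda$ have mass smaller than any power of $1/T$. For $\omega$ this follows from (A2). For $P_\lambda$ it follows from Chernoff's bound for sums of ISIs. Normalizing $\omega$ gives $d_{\rm TV}(P_\lambda,Q_{G,\theta})=O(T^{-k/2})$, uniformly on $I$. ∎

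## Appendix B: Construction of the Mills neuron

For a family of densities proportional to $w(u)e^{-ru}$, the rate $\Lambda(r)$ satisfies $\Lambda'=F(\Lambda)$ by (2). We therefore define $\Lambda$ by

$$\Lambda'=\sqrt{U(\Lambda)},\qquad \Lambda(0)=0 .$$

This function is analytic near $[0,\infty)$, increases to infinity, and satisfies $\Lambda(r)=r+O(r^2)$. We must show that it comes from a nonnegative, log-concave $w$. The main step is to prove that $\Lambda$ maps the upper half-plane into itself.

**Step 1: $\operatorname{Im}U(x)<0$ when $|x|\le1$ and $\operatorname{Im}x>0$.** Write $x=a+ib$. Let $s(t)=\sin t$ on $[0,\pi]$ and $s(t)=\pi-t$ for $t>\pi$. Since $0<b\le1$, we have $\sin(bt)/b\ge s(t)$. The function $e^{-(1+a)t}$ is nonincreasing, and $s$ changes sign only at $\pi$. Hence

$$-\frac{\operatorname{Im}U(x)}b\ \ge\ e^{-(1+a)\pi}\int_0^\infty s(t)\,t\,e^{t-t^2/2}\,dt .$$

The interval $[1,2]$ contributes at least $\sin1>0.8$ to the integral. The negative part has size at most $e^{\pi-\pi^2/2}\int_0^\infty t(\pi+t)e^{-2t}\,dt<0.2$. The integral is therefore positive.

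**Step 2: continuation to the upper half-plane.** Put $\xi=\Lambda'$. We continue $\Lambda$ using $\Lambda''=U'(\Lambda)/2$. This equation has an entire right side and preserves the relation $\xi^2=U(\Lambda)$.

In the sector $|\arg x|\le\pi/3$, Watson's lemma gives $U\sim x^{-2}$ and $U'\sim-2x^{-3}$. Fix $b_1>0$. For large real $a$, the solution therefore extends to the disc $|r-a|\le2b_1$. On this disc $\Lambda=\Lambda(a)+o(1)$ and $\operatorname{Re}\Lambda'>0>\operatorname{Re}\Lambda''$. Integrating vertically, we find that at $r=a+ib$ with $0<b\le b_1$,

$$\operatorname{Im}\Lambda>0,\qquad \operatorname{Im}\xi<0. \tag{B1}$$

Now move $r$ horizontally to the left, and denote this derivative by a dot. While (B1) holds, $\dot\Lambda=-\xi$ shows that $\operatorname{Im}\Lambda$ increases. It thus stays above its initial value $b_0>0$.

Set $y=1/\xi$, so that $\operatorname{Im}y>0$. By (10),

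$$\dot y=\frac12\left(\Lambda+\frac1\Lambda-\frac{y^2}\Lambda\right).$$

Completing a square in $\operatorname{Re}y$ gives $\operatorname{Im}(y^2/\Lambda)\le(\operatorname{Im}y)^2/\operatorname{Im}\Lambda$. There are two cases.

- If $|\Lambda|\ge1$, then $\operatorname{Im}(\Lambda+1/\Lambda)\ge0$. The derivative of $1/\operatorname{Im}y$ is then at most $1/(2b_0)$.
- If $|\Lambda|\le1$, then Step 1 and $\operatorname{Im}\Lambda\ge b_0$ confine $y^2=1/U(\Lambda)$ to a compact subset of the upper half-plane. So $1/\operatorname{Im}y$ is bounded by a constant.

It follows that $1/\operatorname{Im}y=|\xi|^2/|\operatorname{Im}\xi|$ grows at most linearly. Hence $\xi$ and $\Lambda$ cannot blow up, and $\xi$ can reach the real axis only at zero.

At $\xi=0$, however, (10) gives $\dot\xi=1/(2\Lambda)$, whose imaginary part is negative. So $\xi$ cannot arrive at zero from the lower half-plane.

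The solution thus exists and satisfies (B1) along the whole horizontal half-line. Since $a$ and $b_1$ can be arbitrarily large, holomorphic dependence on initial conditions extends $\Lambda$ to the upper half-plane, with $\operatorname{Im}\Lambda>0$ there.

**Step 3: the ISI density.** A positive function on $(0,\infty)$ with such a continuation is a complete Bernstein function, and its reciprocal is a Stieltjes function [12, Theorems 6.2 and 7.3]. That is,

$$\frac1{\Lambda(r)}=c_0+\frac{c_1}r+\int_{(0,\infty)}\frac{\Theta(dt)}{r+t},$$

with $c_0,c_1\ge0$ and $\Theta$ a positive measure. Since $\Lambda\to\infty$, we have $c_0=0$. Since $\Lambda=r+O(r^2)$, we have $c_1=1$ and $\int\Theta(dt)/t<\infty$.

Consequently, $\exp\{-\int\log(1+r/t)\,\Theta(dt)\}$ is the Laplace transform of a generalized gamma convolution, that is, of a weak limit of sums of independent gamma variables [13]. Let $w$ be its distribution function. Then

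$$\hat w(r)=\int_0^\infty w(u)e^{-ru}\,du=\frac1r\exp\left\{-\int\log(1+r/t)\,\Theta(dt)\right\},\qquad -\frac{\hat w'}{\hat w}=\frac1\Lambda .$$

The density $w(u)e^{-ru}/\hat w(r)$ has mean $1/\Lambda(r)$ and variance $\Lambda'(r)/\Lambda(r)^2$. Its rate is $\lambda=\Lambda(r)$, and its Fano factor is $\Lambda'(r)=\sqrt{U(\lambda)}$. The assumptions of Section II hold on every compact range of rates, because $w$ is bounded.

**Step 4: monotone recovery.** Every gamma distribution function is log-concave, because its density is either decreasing or log-concave. Log-concavity of the survival function is preserved by convolution [14]. By reflection, so is log-concavity of the distribution function. The property also passes to weak limits, so $w$ is log-concave.

Wherever $w(u)>0$, the hazard equals

$$\left(\int_0^\infty\frac{w(u+t)}{w(u)}\,e^{-rt}\,dt\right)^{-1}.$$

By log-concavity, the ratio in the integrand is nonincreasing in $u$, and it tends to one. The hazard is therefore nondecreasing and tends to the drive $r$. ∎
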